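# The Price of Fixed Half-Duplex Slots in Non-Coherent Over-the-Air Consensus: A Phase Transition at Pathloss Exponent Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Coherent Over-the-Air Decentralized Gradient Descent (NCOTA-DGD) mixes the models of $N$ devices with weights set by the pathloss. In its original form, each device picks one of two transmit slots at random, keeps it, and never hears the devices that share it. This paper determines how much algebraic connectivity is lost in this way, for arbitrary device positions and any pathloss exponent $\alpha$. For $\alpha\le3$, the loss converges to exactly a factor of two, uniformly over all deployments. For $\alpha>3$, the worst-case loss is $\Theta((\ln N)^{\alpha-3})$. A local rule removes this growth: if no device receives more power from its own slot than from the other one, then the entire Laplacian is preserved up to a factor depending only on $\alpha$. It is also shown that, for $\alpha<3$, the algebraic connectivity of every deployment is within a constant factor of $N$ times the gain of its *weakest* link.

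## I. Introduction

In decentralized federated learning, $N$ devices with private losses $f_i$ seek

$$\mathbf w^*=\arg\min_{\mathbf w\in\mathbb R^d}\ \frac1N\sum_{i=1}^Nf_i(\mathbf w)\tag{P}$$

without a server. Decentralized Gradient Descent (DGD) [2] does so by combining local gradient steps with weighted averaging. Michelusi's NCOTA-DGD [1] lets the wireless channel perform the averaging. Devices encode their models into energies and transmit simultaneously, so that the average channel gains become the mixing weights and no channel state information is needed.

A half-duplex device, however, cannot listen while it transmits. In [1], each frame therefore has two slots, and each device is tied to one of them for the whole session, possibly by a coin flip. Only the links joining different slots survive. The convergence guarantee of [1] depends on the spectral gap of this bipartite graph, which is assumed positive but is not estimated.

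This raises the question studied here: *how much connectivity does a fixed random choice of slots destroy?* Each link survives with probability $1/2$, which suggests a factor of two. Yet, pathloss is singular at short range. A few links may carry almost all the gain of a node, and they may all be lost, so the Laplacian need not concentrate around its mean. We show that the factor of two holds for all large deployments if and only if $\alpha\le3$. We also find the exact order of the loss above this threshold, and a rule that keeps it bounded. The threshold lies between the free-space exponent $2$, used in the experiments of [1], and the ground-reflection exponent $4$.

Later works on non-coherent consensus do not face this question. In [3], transmit and receive roles are redrawn in every frame, which restores all links on average and adds a source of noise. This option is unavailable when the assignment is set in hardware, as with two fixed frequency bands. The power control of [4] is developed for full-duplex devices, and the complexity analysis of [5] takes the spectral gap as given. Consensus speed has been estimated for regular and random deployments [6], [7], and spectral objectives have been optimized over point configurations [8]. The exponent three also separates two regimes of capacity scaling in extended random networks [9].

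The closest graph-theoretic results known to us are spectral sparsification [10] and the classical observation, going back to Erdős, that a maximum cut keeps half of every cut. Our results differ in three ways: 1) links are deleted in a dependent manner and regardless of their effective resistance, so the guarantee of [10] does not apply; 2) the deployment is arbitrary, with no density or separation condition; 3) the deterministic guarantee needs only a *locally* maximal cut, and it controls every eigenvalue rather than every cut. The proofs borrow the ball decomposition of Fefferman and de la Llave [11], Hardy's inequality [12], and covering arguments in the style of Vitali and Cartan.

Sec. II gives the model and Sec. III the main results. Sec. IV constructs extremal deployments, and Sec. V concludes. The remaining proofs are in the Appendix.

*Notation*: Vectors are boldface, with components $x_i$, and $\mathcal V(\mathbf x)=\min_c\|\mathbf x-c\mathbf 1\|^2$. The order $\preceq$ is the positive semidefinite order, and $a^+=\max\{a,0\}$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\alpha$, and $a\asymp b$ if also $b\lesssim a$. A constant $C_\epsilon$ may further depend on $\epsilon$. Constants may change from line to line. All constants and $o(1)$ terms are uniform over deployments.

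## II. System Model and Slot Assignments

### A. Deployment and pathloss

A *deployment* consists of $N\ge2$ distinct points of $\mathbb R^3$, with distances $\Delta_{ij}$. Up to a common factor, the average gains are $\Lambda_{ij}=\Delta_{ij}^{-\alpha}$, where $\alpha>0$. Let $\Lambda_i=\sum_{j\ne i}\Lambda_{ij}$ and $\Lambda_{\min}=\min_{i\neq j}\Lambda_{ij}$.

An *assignment* is a vector $\mathbf s\in\{1,2\}^N$, under which node $i$ hears the set $\mathcal N_i=\{j:s_j\ne s_i\}$. The full-duplex and half-duplex Laplacians $\mathbf L$ and $\mathbf L_{\mathbf s}$ have quadratic forms

$$\mathcal E(\mathbf x)=\sum_{i<j}\Lambda_{ij}(x_i-x_j)^2,\qquad \mathcal E_{\mathbf s}(\mathbf x)=\sum_{i<j:\,s_i\ne s_j}\Lambda_{ij}(x_i-x_j)^2 .$$

Their second smallest eigenvalues, $\lambda=\min\mathcal E/\mathcal V$ and $\lambda_{\mathbf s}=\min\mathcal E_{\mathbf s}/\mathcal V$, are the algebraic connectivities. We call $\lambda/\lambda_{\mathbf s}\geq1$ the *price* of $\mathbf s$.

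### B. Role of the connectivity in NCOTA-DGD

Let $\Lambda^*=\max_i\sum_{j\in\mathcal N_i}\Lambda_{ij}$. The mixing matrix of [1] is $\mathbf I-\mathbf L_{\mathbf s}/\Lambda^*$, so the quantity $(1-\rho_2)\Lambda^*$ appearing there equals $\lambda_{\mathbf s}$. In these terms, [1, Theorem 1] reads as follows.

Let the $f_i$ be $\mu$-strongly convex and $L$-smooth. Let $\mathbf w^*$ lie inside the feasible ball, of radius $R$, at distance $\zeta>0$ from its boundary. Put $G=2\sqrt{1+L/\mu}\,\max_i\|\nabla f_i(\mathbf w^*)\|$. If the learning and consensus stepsizes satisfy

$$\eta(\mu+L)+\gamma\|\mathbf L_{\mathbf s}\|\le2,\qquad \sqrt N\,G\,\eta/\gamma\le\zeta\lambda_{\mathbf s},\tag{1}$$

then the root-mean-square error after $k$ iterations is at most

$$2Re^{-\mu\eta k}+\frac{\sqrt8Rd}{\sqrt\mu}\Big(\Lambda^*+\frac{\sigma^2}{E}\Big)\frac{\gamma}{\sqrt\eta}+\frac{G}{\lambda_{\mathbf s}}\frac\eta\gamma,\tag{2}$$

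where $\sigma^2$ is the noise variance and $E$ is the energy per sample.

The dependence on $\lambda_{\mathbf s}$ is intrinsic. Take $f_i(w)=\mu w^2/2+x_iw$, where $\mathbf x\perp\mathbf 1$ is an eigenvector for $\lambda_{\mathbf s}$. The fixed point of the noiseless, unprojected update is then at distance exactly $\|\mathbf x\|/(\mu+\gamma\lambda_{\mathbf s}/\eta)$ from the optimum.

### C. Assignment rules

A *random assignment* has independent, uniform entries. For $0<\theta\le1$, an assignment is *$\theta$-stable* if

$$\sum_{j\in\mathcal N_i}\Lambda_{ij}\ge\theta\Lambda_i,\quad\forall i.\tag{3}$$

A node can test (3) by staying silent and comparing the average signal energies in the two slots. It needs no individual link gains.

Suppose that nodes violating (3) with $\theta=1/2$ switch slots one at a time. Each switch increases the total gain between the slots, so the process ends in a $1/2$-stable assignment. We do not bound the number of switches. However, a $1/5$-stable assignment is a $4$-approximate pure equilibrium of a cut game, and [13] computes a $(3+\epsilon)$-approximate one in polynomial time.

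## III. Connectivity Analysis

Our main result gives the price of the rule suggested in [1].

**Theorem 1.** *Let $\mathbf s$ be a random assignment.*

*(i) If $\alpha\le3$, then*

$$\lim_{N\to\infty}\ \sup_{\text{deployments}}\ \mathbb E\Big|\frac{\lambda_{\mathbf s}}{\lambda}-\frac12\Big|=0 .$$

*(ii) Let $\alpha>3$ and let $N$ be large. Every deployment satisfies $\lambda/\lambda_{\mathbf s}\lesssim(\ln N)^{\alpha-3}$ with probability at least $1-2N^{-2}$. Some planar deployment satisfies $\lambda/\lambda_{\mathbf s}\gtrsim(\ln N)^{\alpha-3}$ with probability $1-o(1)$.*

The proof writes $\mathbf L$ as a mixture of complete graphs, one for each ball in space. A random assignment splits almost evenly every ball containing many more than $\ln N$ nodes. It remains to show that the other balls matter little to $\lambda$, even though they may dominate $\mathbf L$. For this, we smooth test vectors over neighborhoods of $m$ nodes, at a cost governed by

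$$\psi(m)\triangleq\sum_{q=1}^m\Big(\frac mq\Big)^{(\alpha-2)^+}\asymp\begin{cases}m,&\alpha<3,\\ m\ln(2m),&\alpha=3,\\ m^{\alpha-2},&\alpha>3.\end{cases}\tag{4}$$

A scale $m$ of negligible cost can be found when $\sum_m1/\psi(m)$ diverges, that is, when $\alpha\le3$.

The same function determines how large the connectivity itself can be.

**Theorem 2.** *Every deployment satisfies*

$$N\Lambda_{\min}\le\lambda\lesssim\psi(N)\Lambda_{\min},$$

*and equally spaced nodes on a line attain the upper bound up to a constant. If $\alpha<3$ and each slot holds at least $N/4$ nodes, then $\lambda_{\mathbf s}\asymp\lambda\asymp N\Lambda_{\min}$.*

Thus, in free space, lowering every gain to the weakest one changes $\lambda$ only by a constant factor. At a given diameter, no arrangement of clusters or relays improves its order.

The last theorem shows that stability keeps the price bounded for every exponent.

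**Theorem 3.** *For every $\alpha>0$, every deployment and every $\theta$-stable assignment,*

$$\frac{\theta}{33\cdot4^\alpha}\,\mathbf L\preceq\mathbf L_{\mathbf s}\preceq\mathbf L .$$

Geometry is essential here. In an unweighted odd cycle, every assignment loses a link, and a vector growing linearly along the remaining path has $\mathcal E\ge N\mathcal E_{\mathbf s}$. The bounds of Theorems 2 and 3 use only the triangle inequality, so they hold in any metric space.

To translate these results into iterations, take as a full-duplex benchmark (1)–(2) with $\mathbf L$, $\lambda$, $\max_i\Lambda_i$ in place of $\mathbf L_{\mathbf s}$, $\lambda_{\mathbf s}$, $\Lambda^*$. Suppose that $(\eta,\gamma)$ is admissible for the benchmark and that the price is at most $P$. Then $(\eta/P^2,\gamma/P)$ satisfies (1). After $\lceil P^2k\rceil$ iterations, each term of (2) is at most its benchmark value after $k$ iterations. This gives the following corollary.

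**Corollary 1.** *Any accuracy guaranteed by the benchmark after $k$ iterations is guaranteed for NCOTA-DGD after $\lceil P^2k\rceil$ two-slot frames, where:*

1. *$P^2=4+o(1)$ for a random assignment with $\alpha\le3$;*
2. *$P^2\lesssim(\ln N)^{2\alpha-6}$ for a random assignment with $\alpha>3$;*
3. *$P^2\lesssim1$ for every $1/2$-stable assignment.*

*The first two statements hold with probability $1-o(1)$ over the assignment.*

## IV. Extremal Deployments

We now prove the two tightness claims. Here and in the Appendix we use Hardy's inequality [12, Ch. IX]: for $c_q>0$ and $a_q\ge0$,

$$\sum_mc_m\Big(\frac{\sum_{q\le m}c_qa_q}{\sum_{q\le m}c_q}\Big)^2\le4\sum_qc_qa_q^2.\tag{5}$$

For $c_q\equiv1$, its transpose is $\sum_m(\sum_{q\ge m}a_q/q)^2\le4\sum_qa_q^2$.

*A star with thinning arms (Theorem 1(ii))*: Let $\alpha>3$, and set

$$\chi=1-2/\alpha,\qquad J=\lfloor N^{(\alpha-3)/(4\alpha)}\rfloor,\qquad n=\lfloor(N-1)/J\rfloor.$$

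Draw $J$ equally spaced planar rays from a hub node. On each ray, place nodes $q=1,\dots,n$ at distance $(n+1)^\chi-q^\chi$ from the hub, which we index by $n+1$. Put the leftover nodes within distance $1$ of the hub.

Nodes $q$ and $q+1$ are at distance at most $q^{\chi-1}$, so their gain is at least $q^2$. On each ray, the transposed Hardy inequality gives

$$\sum_{q\le n}(x_q-x_{n+1})^2\le4\sum_{q\le n}q^2(x_q-x_{q+1})^2.$$

Each leftover node has gain at least $1$ to the hub. Hence $\lambda\ge1/4$.

Let $b=\lfloor\frac12\log_2J\rfloor\asymp\ln N$. Nodes $1,\dots,b$ of a given ray share a slot with probability at least $J^{-1/2}$. This occurs on some ray with probability at least $1-e^{-\sqrt J}$. The tip of that ray is at distance $\gtrsim n^\chi/J$ from the hub, the leftover nodes and the other rays. Testing with the indicator of the tip gives

$$\lambda_{\mathbf s}\lesssim\sum_{q>b}(q^\chi-1)^{-\alpha}+NJ^\alpha n^{2-\alpha}\lesssim b^{3-\alpha}+N^{(3-\alpha)/2}\lesssim(\ln N)^{3-\alpha}.$$

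*The equally spaced line (Theorem 2)*: For $\alpha<2$, the bound $\lambda\geq N\Lambda_{\min}$ suffices, so let $\alpha\ge2$. Place the nodes at $1,\dots,N$. Extend $\mathbf x$ by reflection to a cycle of length $2N$, with weight $q^{-\alpha}$ at cyclic distance $q<N$. This doubles $\mathcal V$. It multiplies the energy by at most four, since folding the cycle does not increase distances.

The nonzero eigenvalues of the cycle are $\sum_{q<N}4q^{-\alpha}\sin^2\frac{\pi jq}{2N}$, for $1\le j\le N$. Keep the terms with $jq\le N$, for which the sine is at least $jq/N$. There are at least $(N-1)/(2j)$ of them, and $q^{2-\alpha}$ is non-increasing. Each eigenvalue is therefore at least $2N^{-2}\sum_{q<N}q^{2-\alpha}$, and

$$\lambda\ge N^{-2}\sum_{q<N}q^{2-\alpha}\gtrsim\psi(N)\Lambda_{\min}.$$

## V. Conclusions

For pathloss exponents up to three, a single coin flip per device asymptotically retains half of the algebraic connectivity, whatever the deployment. Above three, the worst-case price grows as $(\ln N)^{\alpha-3}$, and a local comparison of slot energies makes it bounded. The constants have not been optimized, and the rate of convergence in Theorem 1(i) is not determined here.

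## Appendix

### A. Preliminaries

Let $\mathcal B_i(t)=\{j:\Delta_{ij}\le t\}$. For $2\le m\le N$, let $r_{i,m}$ be the distance from $i$ to its $m$th nearest node, counting $i$ as the first, and let $v_{i,m}=r_{i,m}^{-\alpha}$. Fewer than $m$ nodes are strictly closer to $i$ than $r_{i,m}$, and $|r_{i,m}-r_{j,m}|\le\Delta_{ij}$. We omit $m$ when it is fixed.

Following [11], give the closed balls of $\mathbb R^3$, with center $\mathbf c$ and radius $\rho$, the measure $d\nu\propto\rho^{-\alpha-4}\,d\mathbf c\,d\rho$. By scaling and rigid-motion invariance, it can be normalized so that $\nu\{B:i,j\in B\}=\Lambda_{ij}$. Define

$$W^m_{ij}=\nu\{B:\ i,j\in B,\ B\text{ contains at least }m\text{ nodes}\},\qquad D_{i,m}=\sum_jW^m_{ij},$$

including $j=i$. For $j\neq i$, let $U_{ij}^m=\Lambda_{ij}-W^m_{ij}\ge0$. The matrix $\mathbf W^m$ is an integral of outer products of indicator vectors, so $\mathbf W^m\succeq0$.

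Let $\mathcal E_m(\mathbf x)=\sum_{i<j}W^m_{ij}(x_i-x_j)^2$ and $\lambda^{(m)}=\min\mathcal E_m/\mathcal V$. Both $\mathcal E_m$ and $D_{i,m}$ are non-increasing in $m$. For a shift $0\le\xi\le\min_iD_{i,m}$, put

$$g_{i,m}=\frac{\xi|x_i|+\sum_lW^m_{il}|x_l-x_i|}{D_{i,m}},\qquad\mathcal R_m(\mathbf x)=\sum_iv_{i,m}g_{i,m}^2 .$$

Then $\sqrt{\mathcal R_m}$ is a seminorm, and Cauchy–Schwarz gives

$$\sum_iD_{i,m}g_{i,m}^2\le4\big(\mathcal E_m(\mathbf x)+\xi\|\mathbf x\|^2\big).\tag{6}$$

We also use the following *interval fact*. Fix at most $m$ real numbers, with multiplicity. If each of finitely many closed intervals $I$ contains at least $\omega|I|$ of them, then their union has length at most $2m/\omega$. Indeed, a minimal subfamily with the same union covers no point three times.

The theorems rely on Lemmas 1–6, which are stated and proved in Part C.

### B. Proofs of the theorems

**Proof of Theorem 1.** Fix $0<\epsilon<1/6$ and let $n=\lceil3\epsilon^{-2}\ln(N+1)\rceil$. Balls in $\mathbb R^3$ have VC dimension four [14], so by the Sauer–Shelah lemma they cut out at most $(N+1)^4$ sets of nodes. By Hoeffding's inequality, with probability at least $1-2N^{-2}$, every such set of size at least $n$ has a fraction at least $1/2-\epsilon$ in each slot.

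The complete bipartite graph with parts of sizes $a,b$ has algebraic connectivity at least $\min\{a,b\}$. The nonzero Laplacian eigenvalues of the complete graph on the same nodes all equal $a+b$. Integrating over balls, on the event above,

$$\mathcal E_{\mathbf s}\ge(\tfrac12-\epsilon)\mathcal E_n,\qquad\text{hence}\qquad\lambda_{\mathbf s}\ge(\tfrac12-\epsilon)\lambda^{(n)}.\tag{7}$$

It remains to compare $\lambda^{(n)}$ with $\lambda$, for large $N$.

*Case $\alpha>3$.* Take $\epsilon=1/8$, $m=n$ and $\xi=0$. By Lemma 1(a), $\psi(n)v_i\lesssim n^{\alpha-3}D_i$. Lemma 2 then gives $\lambda\lesssim n^{\alpha-3}D_i$ for all $i$. For any $\mathbf x$, let $\mathbf z$ be given by Lemma 4. Using (6),

$$\lambda\mathcal V(\mathbf x)\le2\mathcal E(\mathbf z)+2\lambda\|\mathbf z-\mathbf x\|^2\lesssim\mathcal E_n(\mathbf x)+n^{\alpha-3}\sum_iD_ig_i^2\lesssim n^{\alpha-3}\mathcal E_n(\mathbf x).$$

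Together with (7) and Sec. IV, this proves (ii).

*Case $\alpha\le3$.* Let $n'=\lfloor e^{\sqrt{\ln N}}\rfloor$ and $n''=\lfloor\sqrt N\rfloor$. Since $\psi(m)\lesssim m\ln m$,

$$\sum_{m=n}^{n'}\frac1{\psi(m)}\to\infty,\qquad\sum_{m=n'}^{n''}\frac1{\psi(m)}\to\infty.\tag{8}$$

We first bound the degrees. For each $i$, Lemma 1(a) gives $\sum_{m\ge n'}v_{i,m}\lesssim D_{i,n'}$. By (8), some $m\in[n',n'']$ has $\psi(m)v_{i,m}=o(1)D_{i,n'}$. Lemma 2 at this $m$ yields $\lambda\le(1+\epsilon+o(1))D_{i,n'}$. Thus $D_{i,n'}\ge(1-\epsilon)\lambda$ for all $i$. The shift $\xi=(1-\epsilon)^2\lambda$ is therefore admissible in Lemmas 4 and 5 for all $m\le n'$.

Suppose that $\lambda^{(n)}\le(1-4\epsilon)\xi$. Let $\mathcal X$ be the span of two orthonormal eigenvectors $\mathbf e,\mathbf e'$ for the two smallest eigenvalues of $\mathcal E_n$. By Lemma 5 and (8), some $m\in[n,n']$ satisfies

$$\psi(m)\big(\mathcal R_m(\mathbf e)+\mathcal R_m(\mathbf e')\big)=o(1)\xi .$$

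As $\sqrt{\mathcal R_m}$ is a seminorm, $\psi(m)\mathcal R_m(\mathbf x)\le o(1)\xi\|\mathbf x\|^2$ on $\mathcal X$. Lemma 4 now gives, for every nonzero $\mathbf x\in\mathcal X$,

$$\mathcal E(\mathbf z)-\xi\|\mathbf z\|^2\le\big[(1+\epsilon)(1-4\epsilon)-(1-\epsilon)+o(1)\big]\xi\|\mathbf x\|^2<0 .$$

The linear map $\mathbf x\mapsto\mathbf z$ is thus injective on $\mathcal X$, and the Courant–Fischer theorem gives $\lambda<\xi$. This contradicts the choice of $\xi$. Hence $\lambda^{(n)}\ge(1-6\epsilon)\lambda$.

Let $X=\lambda_{\mathbf s}/\lambda$. By (7), $X\ge1/2-4\epsilon$ with probability at least $1-2N^{-2}$. Testing $\mathcal E_{\mathbf s}$ on an eigenvector for $\lambda$ shows that $\mathbb EX\le1/2$. Therefore

$$\mathbb E|X-\tfrac12|\le2\,\mathbb E(\tfrac12-X)^+\le8\epsilon+2N^{-2}.$$

Since $\epsilon$ is arbitrary, (i) follows. ∎

**Proof of Theorem 2.** Lowering all gains to $\Lambda_{\min}$ gives $\lambda\ge N\Lambda_{\min}$. It also gives $\lambda_{\mathbf s}\ge N\Lambda_{\min}/4$ when each slot holds at least $N/4$ nodes.

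For the upper bound, let $m=\lfloor N/2\rfloor+1$ and let $a,b$ be a farthest pair. The sets $\mathcal B_a(r_a)$ and $\mathcal B_b(r_b)$ intersect, so we may assume $r_a\ge\Delta_{ab}/2$. Then $v_a\le2^\alpha\Lambda_{\min}$, and (9) below gives $\lambda\lesssim(N+\psi(m))v_a\lesssim\psi(N)\Lambda_{\min}$. The remaining claims follow from (4) and Sec. IV. ∎

**Proof of Theorem 3.** We route each lost link through relays in the other slot. Let $\Gamma=2^{\alpha+2}/\theta$. We first find weights $\pi_{il}\ge0$, supported on $l\in\mathcal N_i$, such that

$$\sum_l\pi_{il}=1,\qquad\sum_i\pi_{il}\le\Gamma,\qquad\pi_{il}\le\frac{2\Lambda_{il}}{\theta\Lambda_i}.$$

Form a flow network with two copies of the node set. The source feeds each left node with capacity $1$. Left node $i$ feeds right node $l\in\mathcal N_i$ with capacity $2\Lambda_{il}/(\theta\Lambda_i)$. Each right node feeds the sink with capacity $\Gamma$. A cut with left set $T$ and right set $S$ on the source side has capacity

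$$N-|T|+\Gamma|S|+\sum_{i\in T}\ \sum_{l\in\mathcal N_i\setminus S}\frac{2\Lambda_{il}}{\theta\Lambda_i}.$$

By (3) and Lemma 6 with $\epsilon=\theta/2$, the inner sum is at least $1$ for all but at most $\Gamma|S|$ nodes. Every cut thus has capacity at least $N$, and a maximum flow provides $\pi$.

Order each same-slot pair as $(i,j)$ with $\Lambda_i\ge\Lambda_j$, and bound

$$\Lambda_{ij}(x_i-x_j)^2\le2\sum_l\Lambda_{ij}\pi_{il}\big[(x_i-x_l)^2+(x_j-x_l)^2\big].$$

For fixed $(i,l)$, we have $\sum_j\Lambda_{ij}\pi_{il}\le2\Lambda_{il}/\theta$.

For fixed $(j,l)$, the triangle inequality gives $\min\{\Lambda_{ij},\Lambda_{il}\}\le2^\alpha\Lambda_{jl}$. The indices $i$ with $\Lambda_{ij}\le2^\alpha\Lambda_{jl}$ contribute at most $2^\alpha\Gamma\Lambda_{jl}$ to $\sum_i\Lambda_{ij}\pi_{il}$. The others have $\pi_{il}\le2^{\alpha+1}\Lambda_{jl}/(\theta\Lambda_j)$, so they contribute at most $2^{\alpha+1}\Lambda_{jl}/\theta$.

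Each surviving link has two orientations. Hence

$$\mathcal E\le\Big[1+\frac4\theta\big(2+2^{2\alpha+2}+2^{\alpha+1}\big)\Big]\mathcal E_{\mathbf s}\le\frac{33\cdot4^\alpha}\theta\,\mathcal E_{\mathbf s}.$$

The bound $\mathcal E_{\mathbf s}\le\mathcal E$ is immediate. ∎

### C. Auxiliary lemmas

**Lemma 1.** *Fix $m$ and let $\bar\Delta_{il}=\max\{\Delta_{il},r_i\}$. Then:*

*(a) $W_{il}\asymp\bar\Delta_{il}^{-\alpha}$, and hence $D_{i,m}\asymp mv_{i,m}+\sum_{q>m}v_{i,q}$;*

*(b) if $\Delta_{ij}\le r_i/2$, then $|W_{il}-W_{jl}|\lesssim(\Delta_{ij}/r_i)W_{il}$ for all $l$;*

*(c) $\sum_{j:\Delta_{ij}>r_i/2}U_{ij}\lesssim mv_i$;*

*(d) if $\Delta_{ij}\ge r_i$, then $U_{ij}\lesssim(r_i/\Delta_{ij})W_{ij}$.*

*Proof.* Integrating first over centers gives three estimates:

- The balls of radius at least $\rho$ containing a given point have measure $\asymp\rho^{-\alpha}$.
- The balls containing a given ball of radius $\rho$ have measure $\asymp\rho^{-\alpha}$.
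- The balls of radius at least $\rho$ whose boundary passes within $u\le2\rho$ of a given point have measure $\lesssim u\rho^{-\alpha-1}$.

(a) Every ball counted in $W_{il}$ contains $i$ and has diameter at least $\bar\Delta_{il}$. Conversely, every ball containing the ball of radius $\bar\Delta_{il}$ about $i$ is counted.

(b) A ball counted in exactly one of $W_{il},W_{jl}$ contains exactly one of $i,j$. Its boundary thus passes within $\Delta_{ij}$ of $i$. Its diameter is at least $\bar\Delta_{il}/2$, because $|\bar\Delta_{il}-\bar\Delta_{jl}|\le\Delta_{ij}$. Such balls have measure $\lesssim\Delta_{ij}\bar\Delta_{il}^{-\alpha-1}$.

(c) Each ball involved contains $i$, has radius at least $r_i/4$, and is counted fewer than $m$ times.

(d) A ball counted in $U_{ij}$ has radius at least $\Delta_{ij}/2$. It contains $i$ but not all of $\mathcal B_i(r_i)$, so its boundary passes within $r_i$ of $i$. ∎

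**Lemma 2.** *For $0<\epsilon\le1/2$, $2\le m\le N$ and every node $a$,*

$$\Big(1-\frac{m-1}N\Big)\lambda\le(1+\epsilon)\sum_{j:\Delta_{aj}\ge r_{a,m}}\Lambda_{aj}+C_\epsilon\psi(m)v_{a,m}.\tag{9}$$

*The same holds with the sum replaced by $D_{a,m}$.*

*Proof.* The last claim follows from (9), Lemma 1(c) and $\psi(m)\ge m$. To prove (9), we construct a test vector supported near $a$. Let $r=r_{a,m}$, $t_j=\Delta_{aj}$ and $\beta=\alpha+1$. Choose $\kappa\in(0,1/2]$ with $(1-\kappa)^{-\alpha}\le1+\epsilon$.

*Choice of radius.* Let $\tau$ maximize $(|\mathcal B_a(t)|/m)^{1/\beta}-2t/(\kappa r)$ over $0\le t<r$. The maximum is attained at some $t_j$ and is positive, so $\tau<\kappa r/2$. Put

$$p=|\mathcal B_a(\tau)|,\qquad\ell=\frac{\kappa r}4\Big(\frac pm\Big)^{1/\beta}.$$

Then $\tau+2\ell<\kappa r$, and maximality gives

$$|\mathcal B_a(\tau+u)|\le m\Big(\frac{4u}{\kappa r}\Big)^\beta\qquad\text{for }2\ell\le u<r-\tau.\tag{10}$$

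Call the nodes of $\mathcal B_a(\tau+2\ell)$ *inner*. Their number $p'$ satisfies $p'<m$ and, by (10), $p'\le2^\beta p$.

*Test vector.* Remove from $[\tau,\tau+\ell]$ each interval $[t_i,t_j]$, with $i,j$ inner and $t_i<t_j$, that contains the values $t_l$ of at least $4p'(t_j-t_i)/\ell$ inner nodes. By the interval fact, the remainder $\mathcal F$ has length at least $\ell/2$. Set

$$x_j=|\mathcal F\cap[t_j,\infty)|\,/\,|\mathcal F|.$$

Then $x_j=1$ for $t_j\le\tau$, and $x_j=0$ for $t_j\ge\tau+\ell$. Hence $\|\mathbf x\|^2\ge p$ and $\mathcal V(\mathbf x)\ge(1-p'/N)\|\mathbf x\|^2$.

*Energy.* Fix $i$ with $x_i>0$. Using $\Delta_{ij}\ge|t_i-t_j|$, we bound $\sum_j\Lambda_{ij}(x_i-x_j)^2$ in three parts.

1. Let $j$ be inner, with $x_j\ne x_i$, and $q$ places from $i$ in the order of the $t$-values. The interval between them was not removed, so $|t_i-t_j|>q\ell/(4p')$. Also, $|x_i-x_j|\le\min\{1,2|t_i-t_j|/\ell\}$. The term is therefore $\lesssim\ell^{-\alpha}(p'/q)^{(\alpha-2)^+}$, and these terms sum to $\lesssim\ell^{-\alpha}\psi(p')$. Now $\ell^{-\alpha}\le C_\epsilon v_am/p$, and $\psi(p')\lesssim(p'/m)\psi(m)$ by (4). The sum is at most $C_\epsilon\psi(m)v_a$.

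2. Let $\tau+2\ell<t_j<r$, where $j$ is the $q$th nearest node to $a$. By (10), $\Delta_{ij}\ge(t_j-\tau)/2\ge(\kappa r/8)(q/m)^{1/\beta}$. Since $\alpha<\beta$, these terms sum to at most $C_\epsilon mv_a$.

3. If $t_j\ge r$, then $x_j=0$ and $\Delta_{ij}\ge(1-\kappa)t_j$. The term is at most $(1+\epsilon)\Lambda_{aj}x_i^2$.

There are at most $p'\le2^\beta\|\mathbf x\|^2$ choices of $i$. Summing over them and using $\lambda\mathcal V\le\mathcal E$ proves (9). ∎

**Lemma 3.** *For $0<\kappa\le1/2$ and each $m$, there is a pseudometric $\delta\le1$ on the nodes such that:*

*(a) $\delta_{ij}<1$ implies $\Delta_{ij}\le\kappa r_i$;*

*(b) $\sum_{j:0<\Delta_{ij}\le r_i/2}\Lambda_{ij}\delta_{ij}^2\le C_\kappa\psi(m)v_i$ for all $i$.*

*Proof.* Call a pair at distance $h$ *crowded* if one of its ends $c$ satisfies

$$h<r_c\quad\text{and}\quad|\mathcal B_c(h)|\ge16mh/(\kappa r_c).$$

Since $|\mathcal B_c(h)|<m$, this forces $h<r_c/32$. Give crowded pairs length zero, and every other pair length $3\Delta_{ij}/(\kappa\min\{r_i,r_j\})$. Let $\delta$ be the shortest-path distance, truncated at $1$.

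(a) Fix a node $a$, and put $r=r_a$ and $t_j=\Delta_{aj}$. Suppose that a path from $a$ of length less than $1$ leaves $\mathcal B_a(\kappa r)$. Stop it at its first exit. The intervals between consecutive $t$-values along the path cover $[0,\kappa r]$.

Each step starts at a node $u$ with $r_u\le3r/2$. The non-crowded steps therefore cover a length less than $\kappa r/2$.

For a crowded step, $r_c\le3r/2+h$, so $r_c\le2r$ and $h<r/16$. The interval $I=[t_c-h,t_c+h]$ covers the step and lies strictly below $r$. It contains the values of all nodes in $\mathcal B_c(h)$, hence at least $4m|I|/(\kappa r)$ of the fewer than $m$ values $t_j<r$. By the interval fact, the crowded steps cover a length at most $\kappa r/2$. The total is less than $\kappa r$, a contradiction.

(b) Let $j$ be the $q$th nearest node to $i$, with $\Delta_{ij}\le r_i/2$ and $\delta_{ij}>0$. Then $q<m$. The pair is not crowded, so $\Delta_{ij}>\kappa r_iq/(16m)$. As $r_j\ge r_i/2$, we also have $\delta_{ij}\le6\Delta_{ij}/(\kappa r_i)$. Thus $\Lambda_{ij}\delta_{ij}^2\le C_\kappa v_i(m/q)^{(\alpha-2)^+}$. Sum over $q$. ∎

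**Lemma 4.** *Let $0<\epsilon\le1/2$ and $0\le\xi\le(1-\epsilon)\min_iD_{i,m}$. There is a linear map $\mathbf x\mapsto\mathbf z$ such that $|z_i-x_i|\le2g_{i,m}/\epsilon$ and*

$$\mathcal E(\mathbf z)-\xi\|\mathbf z\|^2\le(1+\epsilon)\mathcal E_m(\mathbf x)-(1-\epsilon)\xi\|\mathbf x\|^2+C_\epsilon\psi(m)\mathcal R_m(\mathbf x).$$

*Proof.* Let $\Sigma=\mathcal E_m(\mathbf x)+\xi\|\mathbf x\|^2$. Take $\kappa$ small in terms of $\alpha$ and $\epsilon$, and let $\delta$ be given by Lemma 3.

*Construction.* Define $K_{il}=\max_u(1-\delta_{iu})W_{ul}$. Any maximizer has $\delta_{iu}<1$. Lemmas 3(a) and 1(b), and the triangle inequality for $\delta$, then give

$$W_{il}\le K_{il}\le(1+C\kappa)W_{il},\qquad|K_{il}-K_{jl}|\le2\delta_{ij}\max\{W_{il},W_{jl}\}.\tag{11}$$

For weights $\mathbf k$ with $\sum_lk_l>\xi$, let $Y(\mathbf k)=\sum_lk_lx_l/(\sum_lk_l-\xi)$. Direct calculation shows that

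$$Y(\mathbf k')-Y(\mathbf k)=\frac{\sum_l(k'_l-k_l)(x_l-Y(\mathbf k))}{\sum_lk'_l-\xi}.\tag{12}$$

Set $y_i=Y((W_{il})_l)$ and $z_i=Y((K_{il})_l)$. Both denominators are at least $\epsilon D_i$. Hence $|y_i-x_i|\le g_i/\epsilon$, and (11)–(12) give $|z_i-y_i|\le C\kappa\epsilon^{-2}g_i$. For small $\kappa$, it follows that $|z_i-x_i|\le2g_i/\epsilon$.

*Balls with at least $m$ nodes.* Let $\mathbf A=\operatorname{diag}(D_i-\xi)$, and write $\|\mathbf u\|_{\mathbf A}^2=\mathbf u^\top\mathbf A\mathbf u$. Put

$$Q(\mathbf u)=\mathcal E_m(\mathbf u)-\xi\|\mathbf u\|^2=\mathbf u^\top(\mathbf A-\mathbf W)\mathbf u.$$

Since $\mathbf W\mathbf x=\mathbf A\mathbf y$,

$$Q(\mathbf z)=Q(\mathbf x)+\|\mathbf z-\mathbf y\|_{\mathbf A}^2-\|\mathbf x-\mathbf y\|_{\mathbf A}^2-(\mathbf z-\mathbf x)^\top\mathbf W(\mathbf z-\mathbf x).$$

As $\mathbf W\succeq0$, (6) gives $Q(\mathbf z)\le Q(\mathbf x)+C\kappa^2\epsilon^{-4}\Sigma$. For the same reason,

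$$\mathcal E_m(\mathbf z)\le2\mathcal E_m(\mathbf x)+2\sum_iD_i(z_i-x_i)^2\le C\epsilon^{-2}\Sigma .$$

*The other balls.* It remains to bound $\mathcal E(\mathbf z)-\mathcal E_m(\mathbf z)=\sum_{i<j}U_{ij}(z_i-z_j)^2$.

If $\kappa\Delta_{ij}>\min\{r_i,r_j\}$, Lemma 1(d) gives $U_{ij}\le C\kappa W_{ij}$. These pairs contribute at most $C\kappa\mathcal E_m(\mathbf z)\le C\kappa\epsilon^{-2}\Sigma$.

For every other pair, $\bar\Delta_{il}$ and $\bar\Delta_{jl}$ are within a factor $1+1/\kappa$ for all $l$. By Lemma 1(a), $W_{il}$ and $W_{jl}$ are within a factor $C_\epsilon$, and so are $D_i$ and $D_j$. Then (11)–(12) give

$$|z_j-z_i|\le C_\epsilon\delta_{ij}\frac{\sum_lW_{il}|x_l-z_i|}{D_i}\le C_\epsilon\delta_{ij}g_i.$$

By Lemmas 3(b) and 1(c), $\sum_{j\ne i}U_{ij}\delta_{ij}^2\le C_\epsilon\psi(m)v_i$. These pairs thus contribute at most $C_\epsilon\psi(m)\mathcal R_m(\mathbf x)$.

Add the bounds, with $\kappa$ small enough that $C(\kappa^2\epsilon^{-4}+\kappa\epsilon^{-2})\le\epsilon$. ∎

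**Lemma 5.** *If $2\le n\le n'\le N$ and $0\le\xi\le\min_iD_{i,n'}$, then*

$$\sum_{m=n}^{n'}\mathcal R_m(\mathbf x)\lesssim\mathcal E_n(\mathbf x)+\xi\|\mathbf x\|^2.$$

*Proof.* Fix $i$. Let $a_q=|x_l-x_i|$, where $l$ is the $q$th nearest node to $i$. Write $v_q=v_{i,q}$ and $T_m=\sum_{q\ge m}v_q$. For $n\le m\le n'$, Lemma 1(a) and $D_{i,m}\ge\xi$ give

$$g_{i,m}\lesssim\frac{\xi|x_i|}{\xi+T_m}+\frac1m\sum_{q\le m}a_q+\frac1{T_m}\sum_{q\ge m}v_qa_q.$$

Square each term, multiply by $v_m$ and sum over $m$.

The first term vanishes if $\xi=0$. Otherwise it gives at most $\xi x_i^2$, because

$$\frac{v_m}{(\xi+T_m)^2}\le\frac1{\xi+T_{m+1}}-\frac1{\xi+T_m}.$$

For the second term, use $v_m\le v_{\max\{q,n\}}$ for $q\le m$, and apply (5) with unit weights to the sequence $v_{\max\{q,n\}}^{1/2}a_q$. For the third, apply (5) with weights $v_N,\dots,v_n$, in this order. Each gives at most $4\sum_qv_{\max\{q,n\}}a_q^2$, which is $\lesssim\sum_lW^n_{il}(x_l-x_i)^2$ by Lemma 1(a). Sum over $i$. ∎

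**Lemma 6.** *For every set of nodes $S$ and every $\epsilon>0$, at most $2^{\alpha+1}|S|/\epsilon$ nodes $i$ satisfy $\sum_{j\in S\setminus\{i\}}\Lambda_{ij}\ge\epsilon\Lambda_i$.*

*Proof.* Integrate against $\alpha t^{-\alpha-1}dt$ on $(0,\infty)$. The function $|(S\setminus\{i\})\cap\mathcal B_i(t)|$ integrates to $\sum_{j\in S\setminus\{i\}}\Lambda_{ij}$, while $|\mathcal B_i(2t)|-1$ integrates to $2^\alpha\Lambda_i$. The first vanishes wherever the second does. Each node in question therefore has a radius $t_i$ with $|\mathcal B_i(2t_i)|\ge2$ and

$$|S\cap\mathcal B_i(t_i)|\ge\epsilon2^{-\alpha}\big(|\mathcal B_i(2t_i)|-1\big)\ge\epsilon2^{-\alpha-1}|\mathcal B_i(2t_i)|.$$

Among these nodes, repeatedly select a remaining one with the largest $t_i$, and discard those in $\mathcal B_i(2t_i)$. The selected sets $\mathcal B_i(t_i)$ are disjoint, and the sets $\mathcal B_i(2t_i)$ cover all the nodes in question. Summing the inequality over the selected nodes proves the claim. ∎
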